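# Two-Way Message Representation for Adversarial Team Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Carminati, Cacciamani, Ciccone and Gatti showed that a public-turn-taking adversarial team game can be converted into a two-player zero-sum game whose Nash equilibria yield team-maxmin equilibria with correlation (TMECor). Their converted game can be exponential both in the depth and in the number of private states. We prove the same correspondence, together with its converse and a transfer of exploitability, for a much smaller converted game and with no assumption on turns.

For every timeable game with $N$ nodes, branching factor $b$ and information complexity $k$, our converted game has perfect recall and $O(N(b+1)^k)$ nodes. The exponent $k$ can also be replaced by a rank parameter of the payoffs, which may stay constant while $k$ grows. As a consequence, an exact TMECor of Kuhn poker, for any fixed number of colluders against one adversary, can be computed in time polynomial in the number of ranks. Already with three players, every linear description of the team's strategy polytope, including the team belief DAG, has exponential size.

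## 1 Introduction

Two-player zero-sum (2p0s) games with perfect recall can be solved in polynomial time [9]. The problem becomes NP-hard when one player is replaced by a team whose members hold different information [7]. We study *ex-ante coordination*, in which the members draw a joint plan in secret and do not communicate afterwards. The corresponding solution concept is the TMECor [6].

The main theorem of Carminati et al. [1] connects the two settings. Following [8], they replace the team by a coordinator who sees the public information and prescribes an action for each private state. If the original game is public turn-taking, a Nash equilibrium of the resulting 2p0s game gives a TMECor. We ask how small a game with this property can be.

**Related works.** The conversion was developed further in [2]. Its most recent published form is the *belief game* of [3], which covers timeable games between two teams. Its size bound is exponential in $dk$, where $d$ is the depth and $k$ is the information complexity.

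A second line of work describes the team's strategy polytope without building a game. It includes tree decompositions [4] and the team belief DAG (TB-DAG) [5, 3], which has size $O(N(b+1)^{k+1})$. On Kuhn poker, a standard benchmark, these representations are exponential in the number of ranks. In the experiments of [5], the TB-DAG exceeds the available memory at twelve ranks. Column generation does well on that instance, but it relies on integer programming and has no polynomial guarantee.

We borrow several ideas from other areas:

- Gluing local distributions along a tree is the junction-tree argument [11].
- Our consistency test is the guessing game of the graph non-isomorphism protocol [12], used as an exact penalty.
- Summaries that travel in both directions appear in bimachines [13] and in algorithms for Boolean-width [14].
- Ranks across cuts are used in [15, 16], and merging nearby states is the trimming method of [17].

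**Original contributions.** We represent a joint plan by messages passed along a tree, and we convert any such representation into a game.

1. The converted game is linear in the size of the representation. Its Nash equilibria correspond to TMECor in both directions, and mapping strategies back never increases exploitability (Theorem 1).
2. Every timeable game between two teams has such a conversion with $O(N(b+1)^k)$ nodes (Theorem 2). This removes the depth from the exponent of [1, 2, 3].
3. Against one adversary, the exponent can instead be a rank parameter $w$ of the payoffs (Theorem 3). For exact solution, an exponent linear in $w$ is optimal under the exponential time hypothesis, ETH (Proposition 4).
4. One-card poker with fixed betting rules has an exact conversion of polynomial size, and hence a polynomial-time algorithm (Theorem 5). No linear description of the strategy polytope achieves this (Proposition 6).

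Classical reductions from linear programs to matrix games [10], applied to the TB-DAG, would give a game of size polynomial in the DAG. The gain in item 2 is linear size, with an exploitability transfer whose payoff scale does not depend on $k$. Items 3 and 4 go below the size of the TB-DAG itself.

## 2 Preliminaries

**Extensive-Form Games and Adversarial Team Games.** An adversarial team game (ATG) $\mathcal G$ is a finite game tree with chance. It has $N\ge2$ nodes, leaf set $\mathcal Z$, and at most $b$ actions per information set (infoset). Every player has perfect recall. The players form two *sides*: the team $\mathcal T$, and the opposing side $\mathcal O$, which is a single adversary or a second team.

At leaf $z$ the team receives $u(z)\in[-1,1]$ and the other side receives $-u(z)$. All data are rational. Let $c_z$ be $u(z)$ times the product of the chance probabilities on the path to $z$, and put
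$$C=\sum_{z\in\mathcal Z}|c_z|<N .$$

**Strategies and Nash Equilibrium.** A *plan* of a side chooses an action at each infoset of its members. Let $Q_s(z)$ be the set of infoset–action pairs of side $s$ on the path to $z$. We write $[Q](\pi)=1$ if plan $\pi$ agrees with every pair in $Q$, and $[Q](\pi)=0$ otherwise. The team's expected payoff is
$$u(\pi,\pi')=\sum_z c_z\,[Q_{\mathcal T}(z)](\pi)\,[Q_{\mathcal O}(z)](\pi').$$
The team's *strategy polytope* is the convex hull of the vectors $([Q_{\mathcal T}(z)](\pi))_{z}$.

A strategy of a side is a distribution over its plans. Two strategies are *equivalent* if they earn the same payoff against every opposing plan. The exploitability of a profile is
$$\operatorname{gap}(\mu,\mu')=\max_{\pi}u(\pi,\mu')-\min_{\pi'}u(\mu,\pi').$$
A profile is a TMECor if its gap is $0$, and an $\varepsilon$-TMECor if its gap is at most $\varepsilon$. When each side is one player, a TMECor is a Nash equilibrium (NE).

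**Public States and Information Complexity.** These notions follow [3, 5] and are needed only for Theorem 2. A game is *timeable* if all nodes of each infoset have the same depth. Public-turn-taking games are timeable.

Fix a side of a timeable game. Join two nodes of equal depth if both are ancestors of nodes of one infoset of that side, counting a node as its own ancestor. The connected components are the side's *public states*.

An infoset $J$ *remembers* an infoset $I$ of the same side if, for some action $a$, the pair $(I,a)$ lies on the path to every node of $J$. Consider the side's infosets met on the path to a node $h$, including $h$ itself. Such an infoset is *last at $h$* if none of the others remembers it. The *information complexity* $k$ is the maximum, over both sides and all public states $P$, of the number of infosets that are last at some node of $P$.

## 3 How to Avoid the Two Sources of Blow-up

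The first source is memory. A coordinator with perfect recall remembers every prescription she has issued, so the numbers of prescriptions multiply along a play. We ask her only one question per play. Her opponent enforces consistency between her answers to different questions.

The second source is that a belief lists exactly which private states remain possible. The payoffs may need much less. In one-card poker, an adversary holding card $j$ cares about how many deals lead to a given betting sequence with the team's cards below or above $j$. Such counts can be accumulated by scanning the team's plan in the order of the cards.

The payoff for card $j$ needs counts from both sides of $j$. A single upward scan would have to retain the counts for every $j$ until it ends, which amounts to retaining the plan. We therefore scan in both directions.

## 4 Message Representation

A *grouping* is a partition of $\mathcal Z$ into groups $g$, on each of which $Q_{\mathcal O}(z)$ takes a single value $Q_{\mathcal O}(g)$. The partition into singletons is always a grouping. Define the *features*
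$$\varphi_g(\pi)=\sum_{z\in g}c_z[Q_{\mathcal T}(z)](\pi),\qquad \psi_g(\pi')=[Q_{\mathcal O}(g)](\pi').$$
With $C_g=\sum_{z\in g}|c_z|$, we have
$$u=\sum_g\varphi_g\psi_g,\qquad \psi_g\in\{0,1\},\qquad |\varphi_g|\le C_g,\qquad \max\varphi_g-\min\varphi_g\le C_g. \tag{1}$$

**Definition 1 (Message scheme).** A message scheme for a side is a tree with the following data.

1. Each group is a leaf of the tree. Each infoset of the side is placed at a vertex that is not a group.
2. Each directed edge $v\to v'$ has a rule that computes a message. Its inputs are the plan's actions at the infosets placed at $v$, and the messages that $v$ receives from its neighbours other than $v'$.
3. For every plan, the message received by group $g$ is the value of the side's feature, $\varphi_g$ or $\psi_g$.

For a directed edge $e=(v\to v')$, let $V_e$ be the component containing $v$ after the edge is deleted. By induction on $|V_e|$, a plan determines every message.

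The *configuration* of $v$ is the list of messages entering and leaving $v$. Let $K_v$ be the set of configurations that occur under some plan. The *width* of the scheme is $\max_v|K_v|$. The *label* of a configuration on an incident edge is the pair of messages crossing that edge. A group sends a constant message, so we identify its configuration with the number it receives.

Every side of every ATG has a scheme: take a star and place all infosets at its centre. Section 6 gives schemes of small width.

## 5 Audited Team Conversion Algorithm

The converted game $\mathcal G'$ has one coordinator for each side. For every vertex $v$ of her scheme, a coordinator has a single infoset with action set $K_v$. To *ask her for $v$* means to let her move at this infoset. She is not told why she is asked.

> **Algorithm 1: Audited Team Conversion**
>
> *Input:* an ATG, a grouping, and a message scheme for each side.
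>
> 1. The *tasks* are the groups and the undirected edges of the two schemes. Let $m$ be their number. Chance picks a task uniformly.
> 2. If the task is a group $g$, ask each coordinator for $g$, without showing her the other's answer. The team receives $m$ times the product of the two answers.
> 3. If the task is an edge $e$ in the scheme of side $s$:
>    - Chance picks an endpoint $v$ of $e$ uniformly.
>    - The coordinator of $s$ is asked for $v$.
>    - The other coordinator sees only $e$ and the label of the answer on $e$, and guesses the endpoint.
>    - The guesser wins $mN$ if she is right and loses $mN$ otherwise.

A coordinator who answers according to a random plan produces the same distribution of labels at both endpoints. The audits then cost her nothing in expectation.

**Theorem 1.** *Let $\mathcal G$ be any ATG, given with message schemes that have $\nu$ vertices in total and width at most $W$. Then $\mathcal G'$ is a 2p0s game with perfect recall, $O(\nu W)$ nodes, and payoffs of absolute value at most $2\nu N$. There is a map $\sigma$ from the strategies of each coordinator to the strategies of her side such that:*

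1. *$\mathcal G$ and $\mathcal G'$ have the same value.*
2. *Every profile $(\xi,\xi')$ of $\mathcal G'$ satisfies $\operatorname{gap}_{\mathcal G}(\sigma\xi,\sigma\xi')\le\operatorname{gap}_{\mathcal G'}(\xi,\xi')$. In particular, every NE is mapped to a TMECor.*
3. *Every TMECor is equivalent to the image of an NE.*

*Given the configurations and, for each, local actions that produce it, a TMECor can be computed as an explicit list of plans and probabilities in time polynomial in the descriptions of $\mathcal G$ and $\mathcal G'$.*

All proofs are in Appendix A.

## 6 Compact Message Schemes

**Public-State Representation.** Take the tree of public states as the tree of the scheme. Send down the set of nodes that the plan can reach, and send a constant up. These messages are the beliefs of [1, 3, 4, 5].

**Theorem 2.** *For every timeable ATG, a game $\mathcal G'$ with properties 1–3 of Theorem 1 can be built in time $(b+1)^k$ times a polynomial in the input length. It has $O(N(b+1)^k)$ nodes and payoffs of absolute value $O(N^2)$.*

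**Sequence Representation.** A single adversary has a small scheme for every grouping, even if the game is not timeable. Take his sequence-form tree, which alternates between sequences and infosets. Place each infoset at its own vertex, and attach each group $g$ to the sequence $Q_{\mathcal O}(g)$. Send down one bit stating whether the plan agrees with the current sequence, and send a constant up.

An infoset is either unreached, or reached with one of at most $b$ actions. This scheme therefore has $O(N)$ vertices and width at most $b+1$.

**Low-Rank Representation.** A *layout* consists of a grouping and a tree with at most $2N$ vertices and maximum degree three. The groups are leaves. The team's infosets are placed at the other vertices, at most one per vertex. The tree need not respect the order of play.

Introduce an indeterminate $X_{I,a}$ for each infoset–action pair of the team, and let
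$$\Phi_g=\sum_{z\in g}c_z\prod_{(I,a)\in Q_{\mathcal T}(z)}X_{I,a}.$$
For a directed edge $e$, define a matrix $A_e$ as follows.

- A row is a monomial in the variables of the infosets placed in $V_e$.
- A column is a pair consisting of a group $g\notin V_e$ and a monomial in the remaining variables.
- The entry is the coefficient in $\Phi_g$ of the product of the two monomials.

Each $A_e$ has at most $N$ nonzero entries.

**Definition 2 (Rank of a layout).** The rank of a layout is $\max_e\operatorname{rank}A_e$, taken over all directed edges.

**Theorem 3.** *Let $\mathcal G$ be an ATG with a single adversary, given with a layout of rank at most $w$.*

*(a) Let $D$ be a positive integer such that every $Dc_z$ is an integer. There is a game $\mathcal G'$ with properties 1–3 of Theorem 1 and*
$$O\big(Nb\,(1+2ND)^{3w}\big)\ \text{nodes}.$$

*(b) For every rational $\varepsilon>0$, there is a 2p0s game with perfect recall and*
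$$O\big(Nb\,(1+8N^3/\varepsilon)^{3w}\big)\ \text{nodes}$$
*in which every NE is mapped to an $\varepsilon$-TMECor of $\mathcal G$.*

*In both cases, the game and the resulting equilibrium of $\mathcal G$ can be computed in time polynomial in the stated bound and the input length.*

Neither bound involves $k$. In part (a), both the dependence on $D$ and the linear exponent are needed.

**Proposition 4.** *Computing the value of an ATG given with a layout of rank at most $3$ is NP-hard. Under ETH, there is a constant $c>0$ such that, for every fixed $w\ge3$, the value cannot be computed in time $O((ND)^{cw})$ from a layout of rank at most $w$.*

## 7 Application to Team Poker Games

The *order type* $\omega(\theta)$ of a tuple of numbers records the outcome $<$, $=$ or $>$ of every comparison between its entries.

**Definition 3 (One-card game).** There are $n$ players, one of whom is the adversary. Chance deals cards $\theta\in\{1,\dots,r\}^n$ with probability of the form
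$$p(\omega(\theta))\prod_{i=1}^n f_i(\theta_i).$$
The players then play a finite perfect-recall *betting tree* that does not depend on $\theta$. An infoset of player $i$ consists of $\theta_i$ and one of her infosets in the betting tree. The payoff depends only on $\omega(\theta)$ and on the leaf reached in the betting tree.

This covers Kuhn poker with any number of players and any position of the adversary. It also allows several bet sizes, several rounds, hidden actions and split pots. The deal may come from a shuffled deck with several suits, or from arbitrary independent distributions.

**Theorem 5.** *A one-card game whose betting tree has $M$ leaves has an explicit layout of rank at most $M(n+1)^{n+1}$. Consequently, when $n$, the betting tree and the payoff table are fixed:*

*(a) If the cards are dealt from a shuffled deck with $r$ ranks and a fixed number of suits, there is a game $\mathcal G'$ with properties 1–3 of Theorem 1 and $r^{O(1)}$ nodes. An exact TMECor can be computed in time $r^{O(1)}$.*

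*(b) For arbitrary $p$ and $f_i$, an $\varepsilon$-TMECor can be computed in time polynomial in the input length and $1/\varepsilon$.*

The earlier representations cannot achieve (a).

**Proposition 6.** *In three-player Kuhn poker with $r\ge4$ ranks, every system of linear constraints whose solution set projects linearly onto the team's strategy polytope has at least $1.5^{\lfloor r/2\rfloor-1}$ inequalities.*

The formulation of [4] and the flow constraints of the TB-DAG are such systems. So is the coordinator's sequence form in the conversions of [1, 2, 3]. Theorem 5 escapes this bound because it keeps only the features $\varphi_g$, which suffice to evaluate a strategy against every adversary.

## 8 Conclusions

The correspondence between NE and TMECor holds for a converted game that is linear in the original whenever $b$ and $k$ are bounded. With messages in both directions, the converted game can remain polynomial even as the number of private states grows. This gives a polynomial-time exact algorithm for collusion in one-card poker.

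The construction has limits. The converted game contains additional, inconsistent strategies and does not replay the original game move by move, so subgame-solving methods do not transfer automatically. Theorem 3 takes the layout as input. The polynomial in Theorem 5 has large degree, and we make no claim about practical speed.

Leduc poker and Kuhn poker between two teams are covered by Theorem 2 but not by Theorem 5. We leave open whether they can be solved exactly in time polynomial in the number of ranks.

## A Proofs

### A.1 The conversion

For each $\kappa\in K_v$, choose a plan that produces $\kappa$. Let $\alpha_v(\kappa)$ be its actions at the infosets placed at $v$.

**Lemma 7.** *Let $(\kappa_v)_v$ be configurations such that the two endpoints of every edge give it the same label. Then the plan $\pi=(\alpha_v(\kappa_v))_v$ has configuration $\kappa_v$ at every $v$.*

*Proof.* We show by induction on $|V_e|$ that the message of $\pi$ on $e=(v\to v')$ is the listed one. By induction and agreement of labels, the messages of $\pi$ entering $v$ from its other neighbours are those listed in $\kappa_v$. The rule on $e$ therefore has the same inputs under $\pi$ as under the plan chosen for $\kappa_v$. It returns the message listed in $\kappa_v$. ∎

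Let $q=(q_v)_v$ consist of a distribution on each $K_v$. For an edge $e=\{v,v'\}$, let $q_v^e$ and $q_{v'}^e$ be the induced distributions of its label. Put
$$\delta_e(q)=\frac12\sum_\ell\big|q_v^e(\ell)-q_{v'}^e(\ell)\big|,\qquad \Delta(q)=\sum_e\delta_e(q).$$

We now define $\sigma q$. On each edge $e=\{v,v'\}$, take a maximal coupling of the two label distributions, so that the labels differ with probability $\delta_e(q)$. Extend it to a coupling of $q_v$ and $q_{v'}$ by drawing each configuration conditionally on its label.

Root the tree. Draw the root's configuration from its distribution, and draw each child's configuration from the coupling, conditionally on its parent's. Each $\kappa_v$ then has distribution $q_v$. By the union bound, all labels agree with probability at least $1-\Delta(q)$. Let $\sigma q$ be the distribution of the plan $(\alpha_v(\kappa_v))_v$.

For families $q,q'$ of the two sides, let $\bar\varphi_g$ and $\bar\psi_g$ be the expected answers at group $g$. Define
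$$U(q,q')=\sum_g\bar\varphi_g\bar\psi_g .$$

**Lemma 8.** $\;|U(q,q')-u(\sigma q,\sigma q')|\le C\,(\Delta(q)+\Delta(q'))$.

*Proof.* When all labels agree, Lemma 7 shows that the answers at the groups are the features of the sampled plan. By (1),
$$|\bar\varphi_g-\mathbb E_{\sigma q}\varphi_g|\le C_g\Delta(q),\qquad |\bar\psi_g-\mathbb E_{\sigma q'}\psi_g|\le\Delta(q').$$
Also $|\bar\psi_g|\le1$ and $|\mathbb E_{\sigma q}\varphi_g|\le C_g$. The two products therefore differ by at most $C_g(\Delta(q)+\Delta(q'))$. Sum over $g$. ∎

**Proof of Theorem 1.**

*Size and recall.* Each coordinator moves once on each path, so both have perfect recall. There are $m\le2\nu$ tasks. An edge task has at most $4W$ leaves. A group task has at most $2W$ leaves, since $\psi_g$ takes at most two values. The depth is bounded by a constant, so there are $O(\nu W)$ nodes. Every payoff has absolute value at most $mN$.

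*Payoff formula.* By perfect recall, it suffices to consider behavioural strategies. Write such a strategy as $\xi=(q,\gamma)$, where $q$ gives the answers and $\gamma$ gives the guesses. Set $\sigma\xi=\sigma q$.

Consider an edge $e=\{v,v'\}$ of the team's scheme. Let $\gamma'_e(\ell)$ be the probability that the opponent guesses $v$ on seeing label $\ell$. Her probability of being right minus her probability of being wrong is
$$\beta_e(q,\gamma')=\frac12\sum_\ell\big(q^e_v(\ell)-q^e_{v'}(\ell)\big)\big(2\gamma'_e(\ell)-1\big).$$
Let $\beta(q,\gamma')=\sum_e\beta_e(q,\gamma')$. Then $\max_{\gamma'}\beta(q,\gamma')=\Delta(q)$. If $\Delta(q)=0$, then $\beta(q,\gamma')=0$ for every $\gamma'$. Define $\beta(q',\gamma)$ in the same way for the other scheme. The team's payoff in $\mathcal G'$ is
$$u'\big((q,\gamma),(q',\gamma')\big)=U(q,q')-N\beta(q,\gamma')+N\beta(q',\gamma). \tag{2}$$

*Honest answers.* For a strategy $\mu$ of either side, let $\rho\mu$ be the family of distributions of its configurations. Then $\Delta(\rho\mu)=0$. By Lemma 7, $\sigma\rho\mu$ has the same expected features as $\mu$, so the two are equivalent.

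*From $\mathcal G'$ to $\mathcal G$.* Fix $\xi=(q,\gamma)$, and let $\pi'$ be a best response to $\sigma q$. Let the opposing coordinator answer according to $\rho\pi'$ and guess optimally. By (2) and Lemma 8,
$$\min_{\xi'}u'(\xi,\xi')\le U(q,\rho\pi')-N\Delta(q)\le\min_{\mu'}u(\sigma q,\mu')-(N-C)\Delta(q). \tag{3}$$
Thus $\sigma\xi$ guarantees at least as much as $\xi$.

*From $\mathcal G$ to $\mathcal G'$.* Fix a team strategy $\mu$ and let $q=\rho\mu$. Now (2) equals $U(q,q')+N\beta(q',\gamma)$. This is affine in $\gamma$ and affine in $q'$, and both range over products of simplices. By the minimax theorem and Lemma 8,
$$\max_\gamma\min_{q'}\big[U(q,q')+N\beta(q',\gamma)\big]=\min_{q'}\big[U(q,q')+N\Delta(q')\big]\ge\min_{\mu'}u(\mu,\mu'). \tag{4}$$
For a maximizing $\gamma$, the strategy $(\rho\mu,\gamma)$ therefore guarantees at least as much as $\mu$. Its image under $\sigma$ is equivalent to $\mu$.

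*Properties 1–3.* Lemma 8 and (2) are symmetric in the two sides, so the analogues of (3) and (4) hold for $\mathcal O$. Inequalities (3) and (4) give property 1. Combining (3) with its analogue gives property 2. Applying (4) and its analogue to a TMECor produces a profile of gap zero, which gives property 3.

*Explicit output.* Compute an NE of $\mathcal G'$ by the sequence-form linear program [9]. Since the values agree and $N>C$, (3) forces $\Delta(q)=0$.

Pick a configuration of positive weight at the root. Extend it down the tree to configurations of positive weight with matching labels. This is possible because the label weights agree on each edge. Output the plan of Lemma 7 with the smallest of the chosen weights, and subtract that weight from every chosen configuration.

The label weights still agree on each edge, and at least one more configuration has weight zero. After at most $\nu W$ rounds we obtain a mixture of plans with configuration distributions $q$, which is equivalent to $\sigma q$. Do the same for $q'$. ∎

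**Remark.** The proof uses the features only through (1). It therefore applies to any payoff function $\sum_g\hat\varphi_g\psi_g$ in which every value of $\hat\varphi_g$ is a value of $\varphi_g$, given a scheme that computes the $\hat\varphi_g$.

### A.2 Public states

**Proof of Theorem 2.** Use the singleton grouping and fix a side. If two nodes are joined, their parents are equal or joined, so the public states form a tree. Each infoset of the side lies within one public state, and we place it there. Each leaf $z$ is a public state by itself, and we attach the group $\{z\}$ to it. The resulting tree has at most $2N$ vertices.

Let $B_P(\pi)$ be the set of nodes $h\in P$ such that $\pi$ agrees with all the side's actions leading to $h$. The message sent down to $P$ is $B_P(\pi)$, and upward messages are constant. The set $B_P(\pi)$, together with the actions at the infosets that meet it, determines every message leaving $P$. At a terminal public state it determines the feature value. It remains to count these pairs of a set and actions, which we do as in [3, 5].

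To each infoset $J$ that is last at some node of $P$, assign a *status*. The status is $\bot$ if $\pi$ disagrees with some pair of the side that lies on the path to every node of $J$. Otherwise it is $\pi(J)$. There are at most $(b+1)^k$ status vectors.

We claim that $h\in P$ belongs to $B_P(\pi)$ exactly when every infoset $J$ that is last at $h$ satisfies both of the following:

- its status is not $\bot$;
- if $h\notin J$, its status is the action taken at $J$ on the path to $h$.

Necessity is immediate. For sufficiency, take a pair $(I,a)$ on the path to $h$. If $I$ is last at $h$, the second condition gives $\pi(I)=a$.

Otherwise, let $J$ be the deepest infoset on the path that remembers $I$. An infoset that remembers $J$ is deeper than $J$ and also remembers $I$, so $J$ is last at $h$. The action of $I$ that $J$ remembers must be $a$. Since the status of $J$ is not $\bot$, we again have $\pi(I)=a$. This proves the claim.

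Finally, if an infoset $J$ of the side contains a node $h\in B_P(\pi)$, then $J$ is last at $h$ and has status $\pi(J)$. The status vector thus determines both $B_P(\pi)$ and the actions at the infosets meeting it. The width is at most $(b+1)^k$.

These pairs can be enumerated from the root downwards, with polynomial work per pair. Apply Theorem 1 with $\nu\le4N$. ∎

### A.3 Low rank

**Proof of Theorem 3.** The adversary uses the sequence representation. We build the team's scheme on the given layout, using a parameter $\eta>0$.

For an assignment $\alpha$ of actions to the infosets in $V_e$, let $F_e(\alpha)$ be the coefficient vector of the polynomials $(\Phi_g)_{g\notin V_e}$ after substituting $\alpha$. Here $X_{I,a}$ becomes $1$ if $\alpha(I)=a$, and $0$ otherwise. The vector $F_e(\alpha)$ is the sum of the rows of $A_e$ with which $\alpha$ agrees. It therefore lies in a fixed subspace of dimension at most $w$, and $\|F_e(\alpha)\|_1\le C$.

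*Messages.* We construct a set $R_e$ of representative assignments for each directed edge, in increasing order of $|V_e|$. For $e=(v\to v')$, a *candidate* combines an action at the infoset placed at $v$, if there is one, with one element of $R_{e'}$ for each edge $e'$ entering $v$ from a neighbour other than $v'$. There are at most two such edges.

Scan the candidates. Keep a candidate in $R_e$ if its vector $F_e$ is at $\ell_1$-distance at least $\eta$ from the vectors of all candidates kept so far. The rule on $e$ maps each candidate to a kept candidate at distance less than $\eta$.

Within the row space of $A_e$, the open balls of radius $\eta/2$ around the kept vectors are disjoint. They all lie in the ball of radius $C+\eta/2$. Comparing volumes gives
$$|R_e|\le(1+2C/\eta)^w .$$
A configuration is determined by at most one action and three incoming messages. The width is therefore at most
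$$b\,(1+2N/\eta)^{3w}. \tag{5}$$

A kept candidate is mapped to itself, so by induction every element of $R_e$ occurs as a message. The messages entering a vertex depend on disjoint sets of infosets, so all their combinations occur. Hence the rules and configurations can be listed in time polynomial in (5) and the input length.

*Error.* Let $\alpha_e(\pi)$ be the message on $e$ under plan $\pi$, and let $F_e(\pi)$ refer to the restriction of $\pi$ to $V_e$. We show by induction that
$$\|F_e(\alpha_e(\pi))-F_e(\pi)\|_1\le\eta\,|V_e|. \tag{6}$$

Let $e'$ be one of the edges used to form the candidates for $e$, and fix the actions in $V_e\setminus V_{e'}$. Then $F_e$ is obtained from $F_{e'}$ by discarding some polynomials and substituting zeros and ones for some variables. Both operations are linear and do not increase the $\ell_1$-norm. Replacing $\pi$ by $\alpha_{e'}(\pi)$ on $V_{e'}$ therefore changes $F_e$ by at most $\eta|V_{e'}|$.

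Make this replacement for each such $e'$ in turn. The result is the candidate formed at $v$, and the rule adds an error of less than $\eta$. Since $|V_e|=1+\sum_{e'}|V_{e'}|$, this proves (6).

If $e$ enters a group $g$, then every infoset is placed in $V_e$, and $F_e(\alpha)$ is the single number $\varphi_g(\alpha)$. Distinct representatives give distinct numbers. We may thus identify the message with
$$\hat\varphi_g(\pi)=\varphi_g(\alpha_e(\pi)).$$

*Part (a).* Take $\eta=1/D$. All coordinates of all vectors $F_e(\alpha)$ are multiples of $1/D$, so two vectors at distance less than $\eta$ are equal. The induction for (6) then has no error, and $\hat\varphi_g=\varphi_g$. Apply Theorem 1 with the width (5).

*Part (b).* Take $\eta=\varepsilon/(4N^2)$ and put $\hat u=\sum_g\hat\varphi_g\psi_g$. There are at most $N$ groups and $2N$ vertices, so (6) gives $|\hat u-u|\le2N^2\eta=\varepsilon/2$ on every pair of plans. By the remark after Theorem 1, every NE of the converted game is mapped to a profile of gap zero for $\hat u$. Its gap for $u$ is at most $\varepsilon$. The size bound follows from (5). ∎

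**Proof of Proposition 4.** In positive 1-in-3-SAT, each clause requires three Boolean variables to sum to one. This problem is NP-complete [20]. Let $L$ be the total number of variables and clauses. By sparsification [19] and the linear-size reduction from 3-SAT, ETH excludes time $O(2^{c_0L})$ for some $c_0>0$.

Fix $w\ge3$. Split the clauses into $w-2$ blocks of at most $\lceil L/(w-2)\rceil$ clauses. Let $S_{j,i}(x)$ be the sum of the variables in clause $i$ of block $j$, and put
$$E_j(x)=\sum_i4^i\big(S_{j,i}(x)-1\big).$$
Each $S_{j,i}(x)$ lies in $\{0,1,2,3\}$. By uniqueness of base-four expansions, $E_j(x)=0$ exactly when every clause of block $j$ holds. Hence $-\sum_jE_j(x)^2$ has maximum zero exactly when the instance is satisfiable.

Expand this polynomial using $x_i^2=x_i$. Its coefficients are integers bounded in absolute value by a positive integer $H=O(16^{L/(w-2)})$.

Create one team member for each variable, with a single binary infoset. Chance picks uniformly a multilinear monomial of degree at most two, and the members that appear in it move. If they all choose $1$, the payoff is the monomial's coefficient divided by $H$. Otherwise it is zero. The adversary never moves. The value is zero exactly when the instance is satisfiable. We have $N=O(L^2)$, and we can take $D=O(L^2H)$.

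Use a single group, placed at the end of a path through the infosets. For an edge directed away from the group, $A_e$ has no columns. For an edge directed towards it, delete the row and the column of the constant monomial. The remaining entries come from cross terms of the $w-2$ squares, and each square contributes rank at most one. The layout thus has rank at most $w$.

Taking $w=3$ proves NP-hardness. For every fixed $w\ge3$ we have $w/(w-2)\le3$, and so
$$(ND)^{cw}\le L^{O(1)}\,2^{12cL}.$$
An algorithm with this running time contradicts ETH when $c<c_0/12$. ∎

### A.4 Poker

**Proof of Theorem 5.** A leaf of the game is a pair $(\theta,y)$, where $y$ is a leaf of the betting tree. Group the leaves by the adversary's card and by $y$. His sequence is constant on each group, so this is a grouping.

Every team infoset and every group now has an associated card. List them all in nondecreasing order of this card, and create a path with one vertex per item. Place each infoset at its vertex, and attach each group to its vertex as a pendant leaf. There are at most $N$ items, so the tree has at most $2N$ vertices.

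On a pendant edge, $A_e$ has one row or one column, and hence rank at most one. Now let $e$ be a directed edge of the path. There is a card $j$ such that all items with a smaller card lie to the left of $e$, and all items with a larger card lie to its right.

Partition the pairs $(\theta,y)$ according to $y$ and the order type of $(\theta_1,\dots,\theta_n,j)$. There are at most $M(n+1)^{n+1}$ classes. Deals of probability zero contribute nothing to $A_e$, so we may include them. Within one class, the following hold.

- The sets of players with cards below, equal to and above $j$ are fixed. Write $\theta_<$ and $\theta_>$ for the cards of the first and last set. These two tuples range over a Cartesian product.
- The order type $\omega(\theta)$ is fixed. Hence $c_{(\theta,y)}$ is a constant times $\prod_if_i(\theta_i)$, which is a function of $\theta_<$ times a function of $\theta_>$.
- The leaf's group always lies on the same side of $e$.
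- The left part of the leaf's monomial depends only on $\theta_<$, and so does its group if that lies on the left. The same holds for the right part and $\theta_>$.

If the groups of the class lie in $V_e$, the class contributes nothing to $A_e$. Otherwise, the row of a leaf depends on only one of $\theta_<$ and $\theta_>$, and its column depends only on the other. The contribution of the class is then an outer product of two vectors. Summing over the classes gives $\operatorname{rank}A_e\le M(n+1)^{n+1}$.

Part (b) now follows from Theorem 3(b).

For part (a), consider a deck with $S$ suits. The probability of a deal depends only on which ranks are equal, and it is an integer multiple of
$$\frac1{rS(rS-1)\cdots(rS-n+1)} .$$
The betting tree and the payoff table are fixed, so we can take $D=O(r^n)$. Also $N=O(r^n)$. Apply Theorem 3(a). ∎

**Proof of Proposition 6.** The *extension complexity* of a polytope is the least number of inequalities in a linear system whose solution set projects onto it. It does not increase when we pass to a face or to a linear image. Kaibel and Weltge [18] prove that the correlation polytope $\operatorname{conv}\{xx^\top:x\in\{0,1\}^\ell\}$ has extension complexity at least $1.5^\ell$.

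Let $\ell=\lfloor r/2\rfloor-1$. Choose disjoint sets of $\ell+1$ cards for the two team members, and index each set by $0,\dots,\ell$. Consider the betting sequence in which everyone checks. Let $x_i$ indicate that the first member checks there with her card $i$. Define $x'_j$ in the same way for the second member. A plan can set all these bits freely.

For each pair $(i,j)$, give the adversary some third card. The coordinate of the corresponding all-check leaf is $Y_{ij}=x_ix'_j$. The strategy polytope therefore projects onto
$$\operatorname{conv}\{x\,x'^\top:\ x,x'\in\{0,1\}^{\ell+1}\}.$$
Restrict to the face $Y_{00}=1$. At its vertices,
$$Y_{i0}+Y_{0i}-2Y_{ii}=(x_i-x'_i)^2\ge0\qquad(1\le i\le\ell).$$
Requiring equality for all $i$ gives the face on which $x=x'$. Its projection onto the coordinates with $i,j\ge1$ is the correlation polytope of order $\ell$. The bound follows. ∎
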